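# A Short Proof of the Regret Bound for Context-Aware Task Assignment via Adaptive Discretization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Elahi, Nika, and Tekin showed that their task assignment algorithm AOM-MC incurs $O(T^{1-1/(D_1+2)}(\log T)^{1/(D_1+2)})$ regret with probability at least $1-1/T$, for every $D_1$ above the approximate optimality dimension. We give a shorter, self-contained proof for the same algorithm and the same dimension. The usual analysis of adaptive discretization divides the regret at a cutoff scale, estimates both parts, and tunes the cutoff to the horizon. Our proof has no cutoff. We bound the sum of the $(D_1+2)$-th powers of the per-round regrets by $O(\log T)$ times a series that converges by the root test. Hölder's inequality then gives the theorem, including the exponent of its logarithm.**

***Index Terms*—Crowdsourcing, combinatorial bandits, adaptive discretization, regret analysis, Hölder's inequality.**

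## I. INTRODUCTION

A mobile crowdsourcing platform receives a stream of tasks and must give each of them to a group of workers. How well a worker performs depends on side information, such as location and equipment, and this dependence has to be learned. Meanwhile, the pool of workers keeps changing, and the best group may be hard to compute even when all expected performances are known.

Elahi, Nika, and Tekin [1] treat this as a multi-armed bandit (MAB) problem. Their algorithm, *Adaptive Optimistic Matching for Mobile Crowdsourcing* (AOM-MC), grows a tree of cells over the context space and passes optimistic indices to an approximation oracle. Their main theorem bounds its regret in terms of the approximate optimality dimension $\bar D$.

The contribution of this paper is a simpler proof of that theorem. After a standard concentration step, it rests on two observations:

- If the selected workers are compared with the *parents* of their leaves, one inequality bounds the regret of the round and also places those parents in the near-optimal set that defines $\bar D$.
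- If per-round regrets are raised to the power $D_1+2$, their bounds can be summed over the entire infinite tree. No level of the tree has to be singled out.

Section II discusses earlier work. Sections III and IV describe the model and the algorithm, Section V states the theorem, and Section VI concludes. The proof is in Appendix A, and Appendix B extends it to a narrower confidence radius.

## II. RELATED WORK

### A. Related Work in Crowdsourcing

AOM-MC extends the algorithm ACC-UCB of [2]. Its analysis, as outlined in [1, Section V-A], proves optimism of node indices, bounds their deviation, bounds the selections of a node, proves optimism of worker indices, and bounds the regret of a round. A further technical result connects this bound to $\bar D$. Finally, the regret is split at a specially chosen level of the tree. We use none of the lemmas of [1] or [2].

### B. Related Work in MAB

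A cutoff scale also appears in the analyses of zooming [3], HOO [4], and contextual zooming [5], and in the textbook treatment [6, Section 4.3]. Recent results on Lipschitz bandits likewise use a truncation level [7] or a critical radius [8]. Table I compares our argument with the closest ones.

Several of our ingredients are borrowed. Controlling an index through the parent comes from Slivkins [5, Lemma 4.4]. Our concentration lemma follows [5, Claim 4.3], with a union bound over sampled nodes only, as in [9]. The combination of optimism, monotonicity, and an approximation oracle is that of Chen, Wang, and Yuan [10].

Bounding the sum of *squared* regrets and applying Cauchy–Schwarz is familiar from linear bandits [11], and a related argument for tree partitions appears in [12]. We adapt this idea by matching the exponent to the dimension, which is what removes the cutoff.

**TABLE I. Comparison with related analyses**

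| Properties | This work | [1] | [5] |
|---|---|---|---|
| Combinatorial, with an $\alpha$-oracle | Yes | Yes | No |
| Power of the per-round regret that is summed | $D_1+2$ | $1$ | $1$ |
| Coarse and fine scales treated separately | No | Yes | Yes |
| Cutoff tuned to the horizon | No | Yes | Yes |

## III. SYSTEM MODEL

We recall the parts of the model of [1] on which the theorem depends.

### A. The Tasks and the Workers

Fix a sequence of arrivals. In round $t$, a subset $\mathcal W_t$ of a finite set of workers is available. Worker $w\in\mathcal W_t$ has a joint task-worker context $x_{t,w}$ in a compact metric space $(\mathcal X,d)$. The platform selects a nonempty set $S_t$ from a feasible family $\mathcal S_t\subseteq 2^{\mathcal W_t}$, subject to the budget $|S_t|\le\underline m_t\le K$. We call such sets *admissible*, and write $\mathcal S=\bigcup_t\mathcal S_t$ and $\mathbf x_{t,S}=(x_{t,w})_{w\in S}$. Functions of a context act on tuples coordinatewise.

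### B. Task and Worker Properties

The assumptions are as follows.

- **A1** The performance $p(x_{t,w})\in[0,1]$ of each selected worker is observed.
- **A2** Given the past and the selection, these performances are independent, with means $\mu(x_{t,w})$.
- **A3** $|\mu(x)-\mu(x')|\le d(x,x')$ for all $x,x'\in\mathcal X$.
- **A4** An assignment with contexts $\mathbf x$ has expected reward $u(\mu(\mathbf x))\ge0$.
- **A5** $u$ is non-decreasing in every coordinate.
- **A6** $|u(\boldsymbol\theta)-u(\boldsymbol\theta')|\le B\|\boldsymbol\theta-\boldsymbol\theta'\|_1$.

A5 and A6 concern vectors of a common length $|S|$, with $S\in\mathcal S$. Since AOM-MC uses indices that can exceed $1$, we understand $u$ to be extended to nonnegative vectors so that A5 and A6 still hold. Clipping every coordinate at $1$ always gives such an extension. Let $u_{\max}=\max_{S\in\mathcal S}u(\mathbf 1_{|S|})$, where $\mathbf 1_k$ is the all-ones vector of length $k$.

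### C. The Learning Problem

On input $(\theta_w)_{w\in\mathcal W_t}$, the $\alpha$-approximation oracle returns an admissible $S_t$ such that $u((\theta_w)_{w\in S_t})\ge\alpha\,u((\theta_w)_{w\in S})$ for every admissible $S$. Let $S_t^*$ maximize $u(\mu(\mathbf x_{t,S}))$ over admissible sets, with value $\mathrm{opt}_t$, and put $u^*_{\min}=\min_{t\le T}\mathrm{opt}_t$. The regret is

$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{opt}_t-u(\mu(\mathbf x_{t,S_t}))\big).$$

We denote the positive part of the $t$-th summand by $\Delta_t$. Thus $0\le\Delta_t\le u_{\max}$.

### D. Properties of the Context Space

Let $N\ge2$, $0<\rho<1$, and $0<v_2\le1\le v_1$. (The diameter bounds in [1, Definition 3] exclude $N=1$.) We abbreviate

$$r_h=v_1\rho^h,\qquad \varepsilon_h=v_2\rho^h/2,\qquad \nu=Nv_1/v_2\ge2.$$

*Definition 1 (Well-behaved space [1], [4]):* For each $h\ge0$, there are $N^h$ distinct points of $\mathcal X$, called the *nodes* of level $h$. The *cell* of a node $\chi$ consists of the points that are at least as close to $\chi$ as to every other node of its level. Each cell is the union of the cells of the $N$ children of its node. The cell of a level-$h$ node contains the closed ball of radius $\varepsilon_h$ about the node, and lies in the closed ball of radius $r_h/2$.

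We assume that $\mathcal X$ is well-behaved, and regard nodes of different levels as different nodes. By A3,

$$|\mu(x)-\mu(\chi)|\le r_h/2\quad\text{for $x$ in the cell of a level-$h$ node }\chi. \tag{1}$$

A node never lies in the cell of another node of its level. Hence the nodes of level $h$ are at pairwise distance greater than $\varepsilon_h$.

*Definition 2 (Approximate optimality dimension [1]):* Let $\mathcal X^\kappa_\delta$ be the set of all entries of tuples $\mathbf x\in\mathcal X^{|S|}$, $S\in\mathcal S$, for which $\kappa-u(\mu(\mathbf x))\le\delta$. Let $M(A,d,r)$ be the largest size of a subset of $A$ with pairwise distances at least $r$. Then

$$D^u(f,\kappa)=\max\Big\{0,\ \limsup_{r\to0}\frac{\log M(\mathcal X^\kappa_{f(r)},d,r)}{\log(1/r)}\Big\}.$$

## IV. THE TASK ASSIGNMENT ALGORITHM

AOM-MC keeps a set of leaves whose cells cover $\mathcal X$, starting from the root alone. Let $C_t(\chi)$ be the number of performances credited to node $\chi$ by the end of round $t$, and let $\hat\mu_t(\chi)$ be their average. The confidence radius is $c_t(\chi)=\sqrt{2L/C_t(\chi)}$, with $L$ as in Remark 1. An unsampled node has average $0$ and radius $\infty$. Round $t$ has three steps.

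1. Attach each available context $x$ to a leaf $\phi$ whose cell contains it. If $\phi$ has level $h+1$ and parent $\pi$, the index of $x$ is
$$g_t(x)=\min\big\{\hat\mu_{t-1}(\phi)+c_{t-1}(\phi),\ \hat\mu_{t-1}(\pi)+c_{t-1}(\pi)+r_h\big\}+(1+\nu)r_{h+1}. \tag{2}$$
2. Give the indices to the oracle, select its output $S_t$, and credit each observed performance to the corresponding leaf.
3. Replace each selected leaf $\chi$ by its children if $c_t(\chi)\le r_h$, where $h$ is the level of $\chi$. The statistics of a refined node do not change afterwards.

Our proof allows any admissible selection while the root is the only leaf.

*Remark 1:* The bound in [1] is expressed through $\log(Tv_3)$. We take $v_3$ to be the horizon-free factor inside the logarithm of the confidence radius, namely $(\sqrt2KN)^{1/2}$, and use only that $v_3\ge\sqrt K$. Depending on whether $T$ is placed outside or under the radical in that radius, $L=\log(v_3T)$ or $L=\log(v_3\sqrt T)$. The theorem holds for both. Appendix A treats the first, and Appendix B gives the modification for the second.

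## V. THEORETICAL PERFORMANCE ANALYSIS

The following is [1, Theorem 1], together with the stronger estimate (4) from which we derive it.

*Theorem 1:* Fix $T\ge1$ and $0<\alpha\le1$. Let $f(r)=cr$ with $c=BK(6\nu+2)v_1/v_2$, and let $\bar D=D^u(f,\alpha u^*_{\min})$. For every $D_1>\bar D$, there is $Q=Q(\mathcal X,u,\mu,\alpha u^*_{\min},c)>0$, independent of $T$, such that with probability at least $1-1/T$, AOM-MC satisfies

$$R_\alpha(T)\le(C_1+C_2)\,T^{1-\frac1{D_1+2}}\big(\log(Tv_3)\big)^{\frac1{D_1+2}}, \tag{3}$$

where

$$C_1=2QBK(6\nu+2)\frac{v_2^{-D_1}}{v_1(\rho^{-1}-1)},\qquad C_2=BK(6\nu+2)v_1.$$

Moreover, on the same event,

$$\sum_{t=1}^T\Delta_t^{D_1+2}\le C_1^{D_1+2}\log(Tv_3). \tag{4}$$

*Sketch of proof.* Charge each round to the shallowest parent of a selected leaf. If this parent has level $h$, it is near-optimal at scale $\rho^h$, and $\Delta_t=O(\rho^h)$. By the refinement rule, it is charged $O(L\rho^{-2h})$ times. It therefore contributes $O(L\rho^{hD_1})$ to the left side of (4). These contributions are summable over all near-optimal nodes because $D_1>\bar D$. Hölder's inequality turns (4) into (3). The details are in Appendix A. $\square$

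As in [1], $Q$ is chosen after $D_1$, and the tree is part of the data of $\mathcal X$. We give $Q$ explicitly, but do not claim that it equals the value produced by the original proof. The only property of the formula for $C_1$ that we use is that $C_1/Q$ is a positive constant.

*Remark 2:* Estimate (4) also shows, simultaneously for all $\delta>0$, that at most $(C_1/\delta)^{D_1+2}\log(Tv_3)$ rounds have regret above $\delta$.

## VI. CONCLUSION

We proved the regret bound of AOM-MC from a concentration estimate, one inequality at the parent nodes, and a convergent series. The dimension enters only through the convergence of that series, and both exponents in the bound come from a single application of Hölder's inequality.

## APPENDIX A: PROOF OF THEOREM 1

The claim is vacuous for $T=1$, so let $T\ge2$. We use Hoeffding's lemma [13]: if $\xi$ has mean zero and takes values in an interval of length $1$, then $\mathbb E e^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$.

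Let $\mathcal E$ be the event that, for all $t\le T$, all $h$, and all nodes $\chi$ of level $h$,

$$|\hat\mu_t(\chi)-\mu(\chi)|\le c_t(\chi)+(r_h+r_{h+1})/2. \tag{5}$$

*Lemma 1:* If $L=\log(v_3T)$, then $\mathbb P(\mathcal E)\ge1-1/T$.

*Proof:* Reveal the performances one at a time, padding the list to length $KT$ with noiseless dummy entries. Let $x_j$ and $\phi_j$ be the context and leaf of observation $j$, and let $\xi_j$ be its performance minus $\mu(x_j)$. Let $\mathcal F_{j-1}$ be the information available just before this performance is revealed, including $x_j$ and $\phi_j$.

Fix $i,n\le KT$. Let $I_j$ indicate that $j$ is among the first $n$ indices $j\ge i$ with $\phi_j=\phi_i$, and put $Z_{i,n}=\sum_jI_j\xi_j$. Each $I_j$ is $\mathcal F_{j-1}$-measurable, and $\sum_jI_j\le n$. By A2 and Hoeffding's lemma, $\exp\sum_{j=i}^m I_j(\lambda\xi_j-\lambda^2/8)$ is a supermartingale in $m$. For $a>0$, Markov's inequality with $\lambda=\pm4a$ gives

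$$\mathbb P\big(|Z_{i,n}|>na\mid\mathcal F_{i-1}\big)\le2e^{-2na^2}. \tag{6}$$

Hence $|Z_{i,n}|/n\le\sqrt{2L/n}$ for all $i,n$, except with probability $2K^2T^2e^{-4L}\le2/T^2\le1/T$.

Suppose that $C_t(\chi)=n\ge1$ and that $i$ is the first observation of $\chi$. Then $\hat\mu_t(\chi)$ is $Z_{i,n}/n$ plus an average of values of $\mu$ on the cell of $\chi$, so (1) gives (5). For unsampled nodes, (5) is trivial. $\square$

Write $A_h=\mathcal X^{\alpha u^*_{\min}}_{f(\varepsilon_h)}$, and note that $f(\varepsilon_h)=BK(3\nu+1)r_h$. In any round $t$ after the root has been refined, let $\boldsymbol\pi_t$ be the tuple of parents of the leaves of the workers in $S_t$. We *charge* round $t$ to an entry of $\boldsymbol\pi_t$ of smallest level.

*Lemma 2:* On $\mathcal E$, if round $t$ is charged to a node of level $h$, then that node lies in $A_h$, and $\Delta_t\le C_2\rho^h$.

*Proof:* Let $x$ be any available context, and let the parent $\pi$ of its leaf have level $k$. We claim that

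$$\mu(x)\le g_t(x)\le\mu(\pi)+(3\nu+1)r_k. \tag{7}$$

By (5) and (1), the two terms of the minimum in (2) are at least $\mu(x)-\frac32r_{k+1}$ and $\mu(x)-\frac12r_{k+1}$, respectively. This proves the left inequality. Since $\pi$ has been refined, $c_{t-1}(\pi)\le r_k$. The second term of the minimum and (5) therefore give

$$g_t(x)\le\mu(\pi)+2c_{t-1}(\pi)+2r_k+(1+\nu)r_k\le\mu(\pi)+(5+\nu)r_k.$$

This proves the right inequality, because $\nu\ge2$.

Now (7), A5, A6, and the oracle guarantee yield

$$\alpha\,\mathrm{opt}_t\le\alpha\,u(g_t(\mathbf x_{t,S_t^*}))\le u(g_t(\mathbf x_{t,S_t}))\le u(\mu(\boldsymbol\pi_t))+f(\varepsilon_h). \tag{8}$$

Since $u^*_{\min}\le\mathrm{opt}_t$, Definition 2 places every entry of $\boldsymbol\pi_t$ in $A_h$. By (1) and A6, replacing $\boldsymbol\pi_t$ with $\mathbf x_{t,S_t}$ changes the right side of (8) by at most $BKr_h/2$. Thus $\Delta_t\le BK(3\nu+\frac32)r_h\le C_2\rho^h$. $\square$

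*Proof of Theorem 1:* Work on $\mathcal E$. Put $s=D_1+2$ and $M_h=M(A_h,d,\varepsilon_h)$, which is finite by compactness.

A leaf of level $h$ is refined once its count reaches $2L/r_h^2$. It is therefore selected in at most $\lceil2L/r_h^2\rceil\le(2L+1)\rho^{-2h}$ rounds. In particular, the root is a leaf for at most $2L+1$ rounds.

A round charged to a node selects one of its $N$ children, so a node of level $h$ is charged at most $N(2L+1)\rho^{-2h-2}$ times. The charged nodes of level $h$ are $\varepsilon_h$-separated and lie in $A_h$, so there are at most $M_h$ of them. By Lemma 2,

$$\sum_{t=1}^T\Delta_t^s\le(2L+1)\Lambda,\qquad \Lambda:=u_{\max}^s+\frac{NC_2^s}{\rho^2}\sum_{h=0}^\infty M_h\rho^{hD_1}. \tag{9}$$

Since $\log(1/\varepsilon_h)\sim h\log(1/\rho)$, Definition 2 gives $\limsup_hM_h^{1/h}\le\rho^{-\bar D}$. As $\rho^{D_1-\bar D}<1$, the series converges by the root test.

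Choose $Q$ so that $C_1=(4\Lambda)^{1/s}$. Since $C_2=cv_2$, this choice depends only on $D_1$ and the data listed in the theorem. Because $2L+1\le4\log(Tv_3)$, estimate (9) implies (4). Finally, by Hölder's inequality,

$$R_\alpha(T)\le\sum_{t=1}^T\Delta_t\le T^{1-1/s}\Big(\sum_{t=1}^T\Delta_t^s\Big)^{1/s}\le C_1T^{1-1/s}\big(\log(Tv_3)\big)^{1/s},$$

which implies (3). $\blacksquare$

## APPENDIX B: THE NARROWER CONFIDENCE RADIUS

Let $L=\log(v_3\sqrt T)$. Lemma 2 and the deduction of the theorem on $\mathcal E$ are unchanged. To bound $\mathbb P(\mathcal E^c)$, we use the term $r_{h+1}/2$ in (5), which Lemma 1 did not need.

Whether observation $i$ is the first observation of a level-$h$ node is determined by $\mathcal F_{i-1}$. On that event, apply (6) with $a=\sqrt{2L/n}+r_{h+1}/2$. The conditional probability that this node ever violates (5) is at most

$$\sum_{n\ge1}2e^{-4L}e^{-nr_{h+1}^2/2}\le4e^{-4L}r_{h+1}^{-2}.$$

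We bound the sum of the weights $r_{h+1}^{-2}$ over sampled nodes, on every run. The root has weight at most $\rho^{-4}$. Every other sampled node is a child of a refined node. A refined node $\pi$ of level $h$ has $C_T(\pi)\ge2L/r_h^2$, so its children have total weight $Nr_{h+2}^{-2}\le N\rho^{-4}C_T(\pi)/(2L)$. All counts together sum to at most $KT$. Using $e^{-4L}\le(KT)^{-2}$ and $2L\ge\log T$, we obtain

$$\mathbb P(\mathcal E^c)\le4e^{-4L}\rho^{-4}\Big(1+\frac{NKT}{2L}\Big)\le\frac{8N\rho^{-4}}{T\log T}.$$

This is at most $1/T$ when $T\ge T_0:=\exp(8N\rho^{-4})$, a threshold we have not optimized. For $T<T_0$, we have $\sum_t\Delta_t^s\le T_0u_{\max}^s$ on every run. Replacing $\Lambda$ by $\Lambda+T_0u_{\max}^s$ in the choice of $Q$ therefore proves Theorem 1 for all $T$. $\blacksquare$
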